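\documentclass[a4paper,11pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb,cite}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\allowdisplaybreaks

\begin{document}

\begin{center}
{\large\bf Exact Rate Of The General Viscosity Implicit Midpoint Rule\\ For Nonexpansive Mappings}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:} We determine, up to constant factors, the worst-case residual $\|x_n-Sx_n\|$ of the general viscosity implicit midpoint rule in Hilbert space with parameters $\alpha_n=a/(n+b)$, for every $a>0$. Let $\bar\gamma$ be the constant of the strongly positive operator, let $\gamma\alpha$ be the Lipschitz constant of the viscosity term, and put $s=a(\bar\gamma-\gamma\alpha)$. The rate is $n^{-1/2-s}$ for $s<1/2$ and $n^{-1}$ for $s>1/2$. For $s=1/2$ it is
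$$n^{-1}(\log n)^{\frac1\pi\arcsin(\gamma\alpha/\bar\gamma)},$$
and the logarithm disappears if the viscosity term has a potential. We also obtain the exact rates of the explicit schemes of Moudafi and of Marino and Xu. In particular, Lieder's $O(1/n)$ bound for Halpern's iteration does not extend to general contractions at the corresponding parameters. We give applications to variational inequalities, integral equations and periodic solutions.

\section{Introduction}

In what follows $H$ is a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Complex Hilbert spaces occurring in examples are regarded as real ones. A mapping $S:H\to H$ is \emph{nonexpansive} if it is $1$-Lipschitz, and ${\rm Fix}(S)$ is its fixed point set. A \emph{contraction} with constant $\alpha\in(0,1)$ is an $\alpha$-Lipschitz mapping $Q:H\to H$. A bounded self-adjoint operator $B$ is \emph{strongly positive} with constant $\bar\gamma>0$ if $B\geq\bar\gamma I$.

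Moudafi \cite{Moudafi} replaced the fixed anchor of Halpern's iteration \cite{Halpern} by a contraction, which gives
\begin{equation}\label{mou}
x_{n+1}=\alpha_nQ(x_n)+(1-\alpha_n)Sx_n .
\end{equation}
In 2006, Marino and Xu \cite{Marino} studied, for $0<\gamma\alpha<\bar\gamma$, the scheme
\begin{equation}\label{mx}
x_{n+1}=\alpha_n\gamma Q(x_n)+(I-\alpha_nB)Sx_n .
\end{equation}
Its limit solves the variational inequality for $B-\gamma Q$ over ${\rm Fix}(S)$. This is a minimization problem when $\gamma Q$ \emph{has a potential}, that is, when it is the gradient of a function.

The implicit midpoint rule was brought to nonexpansive mappings by Alghamdi {\it et al.} \cite{Alghamdi}. Xu {\it et al.} \cite{Xu1} combined it with (\ref{mou}), and Ke and Ma \cite{Ke} allowed weights other than $1/2$. In 2016, Rizvi \cite{Rizvi} combined it with (\ref{mx}). His \emph{general viscosity implicit midpoint rule} is the case $\theta=1/2$ of
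\begin{equation}\label{rule}
x_{n+1}=\alpha_n\gamma Q(x_n)+(I-\alpha_nB)S\big((1-\theta)x_n+\theta x_{n+1}\big),\qquad n\geq1,
\end{equation}
and (\ref{mx}) is the case $\theta=0$. As in \cite{Marino} and in the proof given in \cite{Rizvi}, we take $B$ self-adjoint.

The convergence theorems for $\theta=0$ and $\theta=1/2$ impose the same conditions on $\{\alpha_n\}$ and lead to the same variational inequality. Neither depends on whether $\gamma Q$ has a potential. This suggests a question: \emph{what does the midpoint gain over the explicit scheme, and what does the lack of a potential cost?} We answer it for the residual $\|x_n-Sx_n\|$ and the parameters $\alpha_n=a/(n+b)$. The relevant quantities are
\begin{equation}\label{par}
\tau=\bar\gamma-\gamma\alpha,\qquad \nu=\frac{a\tau}{1-\theta},\qquad \phi=\arcsin\frac{\gamma\alpha}{\bar\gamma}\in\Big(0,\frac\pi2\Big).
\end{equation}

The closest earlier results concern explicit schemes. Sabach and Shtern \cite{Sabach} proved the rate $O(1/n)$ for (\ref{mou}) with $\nu=2$; see also \cite{Cheval,Firmino,Chen}. Their type of argument gives $O(1/n)$ for $\nu>1$, $O(n^{-1}\log n)$ for $\nu=1$ and $O(n^{-\nu})$ for $\nu<1$. The value $\nu=1$ is the one that is optimal for Halpern's iteration. Indeed, for $Q\equiv x_1$ and $\alpha_n=1/(n+1)$, Lieder \cite{Lieder} removed the logarithm and proved $\|x_n-Sx_n\|\leq2\|x_1-p\|/n$ for $p\in{\rm Fix}(S)$, and Park and Ryu \cite{Park} showed that no deterministic method has a better guarantee. He and Dong \cite{He} treated other constant anchors. Shehu \cite{Shehu} computed the asymptotics of Halpern's iteration on plane rotations for $\nu\leq1$.

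We prove that the worst-case residual of (\ref{rule}) has exact order
\begin{equation}\label{rate}
\rho_n=\begin{cases}
n^{-\nu}, & \nu<1,\ \theta=0,\\
n^{-(1+\nu)/2}, & \nu<1,\ 0<\theta<1,\\
n^{-1}(\log n)^{\phi/\pi}, & \nu=1,\\
n^{-1}, & \nu>1,
\end{cases}
\end{equation}
and that a potential removes the logarithm. The upper bounds in the first and last lines come from the standard argument. The second and third lines are the main results. To our knowledge the third is new even for (\ref{mou}), both as an upper and as a lower bound.

The upper bound at $\nu=1$ compares the iterates with a path of Browder type \cite{Browder1}. This path is estimated with a multiplier of the kind used by Zames and Falb \cite{Zames} in control theory. The estimate is related to the relaxed quasi-orthogonality of Galerkin sequences \cite{Feischl,Gantumur,FN}, but here the exact exponent is needed. The lower bound prescribes an orbit and extends it by Kirszbraun's theorem, following the idea of Genel and Lindenstrauss \cite{Genel}.

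\section{Preliminaries}

We fix numbers
\begin{equation}\label{data}
\theta\in[0,1),\quad \alpha\in(0,1),\quad 0<\gamma\alpha<\bar\gamma\leq\Lambda,\quad a>0,\quad b\geq a\max\{1,\Lambda\},
\end{equation}
and put $\alpha_n=a/(n+b)$. The positive constants $c,C$, which may change from line to line, and the constants in $O(\cdot)$ depend only on these numbers.

A \emph{problem} consists of a Hilbert space $H$, a self-adjoint operator $B$ with $\bar\gamma I\leq B\leq\Lambda I$, a contraction $Q$ with constant $\alpha$, a nonexpansive mapping $S$, a point $p\in{\rm Fix}(S)$ and an initial point $x_1$. We write
$$F=B-\gamma Q,\qquad D=\max\{\|x_1-p\|,\ \|Fp\|/\tau\},\qquad \beta=1-\frac{2\phi}{\pi}\in(0,1).$$
The mapping $F$ is $\tau$-strongly monotone and $2\Lambda$-Lipschitz, and $\|I-\alpha_nB\|\leq1-\alpha_n\bar\gamma$. The right side of (\ref{rule}) is $\theta$-Lipschitz in $x_{n+1}$, so (\ref{rule}) defines a unique sequence.

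For $r>0$ the points $(x_n-p)/r$ satisfy (\ref{rule}) with the mappings
$$x\mapsto\frac{S(p+rx)-p}{r},\qquad x\mapsto\frac{Q(p+rx)-Bp/\gamma}{r}$$
in place of $S$ and $Q$. This substitution divides $D$ and all residuals by $r$, and it preserves the existence of a potential. We call a problem \emph{normalized} if $p=0$ and $D\leq1$.

\begin{lemma}\label{std}{\rm\cite{Bauschke,Goebel}} The following hold in a real Hilbert space $H$.
\begin{enumerate}
\item[(i)] If $S$ is nonexpansive, then $I-S$ is monotone.
\item[(ii)] A strongly monotone Lipschitz mapping of $H$ into itself has exactly one zero.
\item[(iii)] $\|(1-\theta)x+\theta y\|^2=(1-\theta)\|x\|^2+\theta\|y\|^2-\theta(1-\theta)\|x-y\|^2$.
\item[(iv)] A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.
\item[(v)] A nonexpansive self-mapping of a closed ball has a fixed point.
\end{enumerate}
\end{lemma}

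The angle $\phi$ enters through the next lemma.

\begin{lemma}\label{mult}
In a normalized problem, let $z_0,\dots,z_J$ be points of the closed unit ball with $\langle Fz_j,z_k-z_j\rangle\geq0$ for all $j<k$. Then
$$\sum_{j<J}\langle Fz_j,z_{j+1}-z_j\rangle\leq C(J+1)^{2\phi/\pi}.$$
\end{lemma}

\begin{proof}
The binomial series gives
\begin{equation}\label{bin}
(1-\zeta)^\beta=\sum_{l\geq1}c_l(1-\zeta^l),\qquad|\zeta|\leq1,
\end{equation}
where $c_1=\beta$ and $0<c_l\leq Cl^{-1-\beta}$. Put $\psi(\xi)=(1-e^{i\xi})^\beta$. Since $|\arg\psi|\leq\pi\beta/2=\pi/2-\phi$, we have ${\rm Re}\,\psi\geq|\psi|\sin\phi$.

For a finitely supported sequence $v=(v_j)_{j\in\mathbb Z}$ in $H$, let $\hat v(\xi)=\sum_jv_je^{-ij\xi}$, with values in the complexification of $H$. Set
$$({\cal D}v)_j=\sum_{l\geq1}c_l(v_j-v_{j+l}),\qquad [v]^2=\frac1{2\pi}\int_{-\pi}^{\pi}|\psi|\,\|\hat v\|^2d\xi .$$
The transform of ${\cal D}v$ is $\psi\hat v$.

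We expand $|\psi|=2^{\beta/2}(1-\cos\xi)^{\beta/2}$ by (\ref{bin}), with $\beta/2$ in place of $\beta$ and $\zeta=\cos\xi$. Each power of $\cos\xi$ is a convex combination of functions $\cos l\xi$. Hence $|\psi|=\sum_{l\geq1}c_l'(1-\cos l\xi)$ with $c_l'\geq0$, and Parseval's identity gives
\begin{equation}\label{semi}
[v]^2=\frac12\sum_{l\geq1}c_l'\sum_j\|v_{j+l}-v_j\|^2 .
\end{equation}

Let $z^*$ be the zero of $F$; then $\|z^*\|\leq\|F0\|/\tau\leq1$. Put $v_j=z_j-z^*$ for $0\leq j\leq J$ and $v_j=0$ otherwise, and let $w_j=\gamma Q(z^*+v_j)-\gamma Q(z^*)$. By (\ref{semi}), $[w]\leq\gamma\alpha[v]$. Since $B$ is self-adjoint and $\bar\gamma\sin\phi=\gamma\alpha$,
$$\sum_j\langle Bv_j,({\cal D}v)_j\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}{\rm Re}\,\psi\,\langle B\hat v,\hat v\rangle d\xi\geq\gamma\alpha[v]^2\geq[w][v]\geq\sum_j\langle w_j,({\cal D}v)_j\rangle .$$
Now $Bv_j-w_j$ equals $Fz_j$ for $0\leq j\leq J$ and vanishes otherwise. Thus $\sum_{j=0}^J\langle Fz_j,({\cal D}v)_j\rangle\geq0$, which gives
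$$\sum_{0\leq j<k\leq J}c_{k-j}\langle Fz_j,z_k-z_j\rangle\leq\sum_{j=0}^J\langle Fz_j,v_j\rangle\sum_{l>J-j}c_l\leq C(J+1)^{1-\beta}.$$
All terms on the left are nonnegative. Keeping those with $k=j+1$ proves the lemma.
\end{proof}

\begin{lemma}\label{path}
In a normalized problem, let $y_n$ be the unique solution of
$$(I-S)y_n+\frac anFy_n=0,\qquad n\geq1 .$$
Put $v_n=y_{n+1}-y_n$ and $E_N=\sum_{n<N}\langle Fy_n,v_n\rangle$. Then $\|y_n\|\leq1$, $\|v_n\|\leq C/n$, and
$$\tau\sum_{n<N}n\|v_n\|^2\leq E_N\leq C(\log N)^{2\phi/\pi},\qquad N\geq2 .$$
\end{lemma}

\begin{proof}
The point $y_n$ exists and is unique by Lemma \ref{std}(i),(ii). Since $S0=0$, we have $0\geq\langle Fy_n,y_n\rangle\geq\tau\|y_n\|^2-\tau\|y_n\|$, so $\|y_n\|\leq1$.

Write $\Omega(k,n)=\langle Fy_k,y_n-y_k\rangle$. For $k<n$, monotonicity of $I-S$ gives $\langle\frac nkFy_k-Fy_n,y_n-y_k\rangle\geq0$, and therefore
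\begin{equation}\label{om}
\Omega(k,n)\geq\frac{\tau k}{n-k}\|y_n-y_k\|^2 .
\end{equation}
In particular $\tau n\|v_n\|^2\leq\langle Fy_n,v_n\rangle\leq C\|v_n\|$. It remains to bound $E_N$ from above.

For $k\leq n\leq2k$ we have
\begin{align*}
\Omega(k,2k)&=\Omega(k,n)+\Omega(n,2k)+\langle Fy_n-Fy_k,y_n-y_{2k}\rangle\\
&\geq\tau\|y_n-y_k\|^2-2\Lambda\|y_n-y_k\|\,\|y_{2k}-y_k\| .
\end{align*}
By (\ref{om}), $\tau\|y_{2k}-y_k\|^2\leq\Omega(k,2k)$, so $\|y_n-y_k\|^2\leq C\Omega(k,2k)$. The Cauchy--Schwarz inequality gives $\sum_{k\leq n<2k}\|v_n\|\leq C(E_{2k}-E_k)^{1/2}$. Consequently
\begin{align*}
E_{2k}-E_k&=\Omega(k,2k)+\sum_{k\leq n<2k}\langle Fy_n-Fy_k,v_n\rangle\\
&\leq\Omega(k,2k)+C\Omega(k,2k)^{1/2}(E_{2k}-E_k)^{1/2},
\end{align*}
and hence $E_{2k}-E_k\leq C\Omega(k,2k)$. We sum over $k=2^j$ with $0\leq j<J=\lceil\log_2N\rceil$. By (\ref{om}), Lemma \ref{mult} applies to $z_j=y_{2^j}$, and it gives the claim.
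\end{proof}

\section{Exact Rate of the General Viscosity Implicit Midpoint Rule}

We prove the upper bounds first and then show that they are attained.

\begin{theorem}\label{T1}
Assume {\rm(\ref{data})}. Let $H$ be a real Hilbert space, $B$ a self-adjoint operator with $\bar\gamma I\leq B\leq\Lambda I$, $Q$ a contraction with constant $\alpha$, and $S$ a nonexpansive mapping with $p\in{\rm Fix}(S)$. Let $\{x_n\}$ be given by {\rm(\ref{rule})} with $\alpha_n=a/(n+b)$, and let $\rho_n$ be given by {\rm(\ref{rate})}. Then
$$\|x_n-Sx_n\|\leq CD\rho_n,\qquad n\geq2 .$$
If $\nu=1$ and $\gamma Q$ has a potential, then $\|x_n-Sx_n\|\leq CD/n$.
\end{theorem}

\begin{proof}
We may assume that the problem is normalized. If $\|x_n\|\leq1$, then $\|\gamma Q(x_n)\|\leq\gamma\alpha+\tau=\bar\gamma$, so
$$\|x_{n+1}\|\leq\alpha_n\bar\gamma+(1-\alpha_n\bar\gamma)(1-\theta+\theta\|x_{n+1}\|),$$
which forces $\|x_{n+1}\|\leq1$. Thus all iterates lie in the unit ball. Put
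$$d_n=x_{n+1}-x_n,\quad m_n=x_n+\theta d_n,\quad f_n=Fx_n+Bd_n,\quad K_n=a\big((n+b)I-aB\big)^{-1}.$$
Since $f_n=Bx_{n+1}-\gamma Q(x_n)$ and $K_n=\alpha_n(I-\alpha_nB)^{-1}$, the rule (\ref{rule}) is equivalent to
\begin{equation}\label{solved}
Sm_n=x_{n+1}+K_nf_n .
\end{equation}
We note that
\begin{equation}\label{K}
\|K_n\|\leq\frac an,\qquad K_n=\frac anI+O(n^{-2}),\qquad K_{n+j}-K_n=-\frac jaK_nK_{n+j}.
\end{equation}
From (\ref{solved}) and $\|Sm_n-Sx_n\|\leq\theta\|d_n\|$ we get
\begin{equation}\label{res}
(1-\theta)\|d_n\|-\frac Cn\leq\|x_n-Sx_n\|\leq(1+\theta)\|d_n\|+\frac Cn .
\end{equation}
So it suffices to estimate $d_n$.

\medskip
\noindent{\it Step 1: the standard estimate.} Fix $j\geq1$ and let $u_n=x_{n+j}-x_n$. Subtracting two instances of (\ref{rule}) and using $\alpha_n-\alpha_{n+j}\leq aj/n^2$, we find
$$\|u_{n+1}\|\leq\alpha_n\gamma\alpha\|u_n\|+(1-\alpha_n\bar\gamma)\big((1-\theta)\|u_n\|+\theta\|u_{n+1}\|\big)+\frac{Cj}{n^2}.$$
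With $b'=b+\theta a\bar\gamma/(1-\theta)$ this becomes
\begin{equation}\label{rec}
\|u_{n+1}\|\leq q_n\|u_n\|+\frac{Cj}{n^2},\qquad
q_n=\frac{\alpha_n\gamma\alpha+(1-\theta)(1-\alpha_n\bar\gamma)}{1-\theta(1-\alpha_n\bar\gamma)}=1-\frac{\nu}{n+b'} .
\end{equation}
Here $0<q_n<1$, and $P_n=\prod_{k<n}q_k^{-1}$ satisfies $P_n\sim c_0n^\nu$ with $c_0>0$. We multiply (\ref{rec}) by $P_{n+1}$ and sum from $n=j$, where $\|u_j\|\leq2$. This yields
\begin{equation}\label{lag}
\|x_{n+j}-x_n\|\leq Cn^{-\nu}\Big(j^\nu+j\sum_{k=j}^nk^{\nu-2}\Big),\qquad n\geq j .
\end{equation}
Taking $j=1$ proves the theorem for $\nu>1$, and for $\nu<1$ with $\theta=0$. For $\nu=1$ it gives
\begin{equation}\label{crude}
\|d_n\|\leq Cn^{-1}\log(n+1).
\end{equation}

\medskip
\noindent{\it Step 2: an energy inequality.} Keep $j$ fixed and put
\begin{gather*}
X_n=\|u_{n+1}\|^2-\|u_n\|^2,\qquad \tilde Q_n=Q(x_{n+j})-Q(x_n),\qquad r_n=(K_{n+j}-K_n)f_{n+j},\\
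g_n=f_{n+j}-f_n-\tau u_{n+1}=(B-\bar\gamma I)u_{n+1}+\gamma(\alpha u_{n+1}-\tilde Q_n).
\end{gather*}
Since $0\leq B-\bar\gamma I\leq\Lambda I$ and $\|\tilde Q_n\|\leq\alpha\|u_n\|$,
\begin{align*}
\langle u_{n+1},g_n\rangle&\geq\frac1\Lambda\|(B-\bar\gamma I)u_{n+1}\|^2+\frac{\gamma}{2\alpha}\|\alpha u_{n+1}-\tilde Q_n\|^2+\frac{\gamma\alpha}2X_n\\
&\geq c\|g_n\|^2+\frac{\gamma\alpha}2X_n .
\end{align*}
By (\ref{solved}), $Sm_{n+j}-Sm_n=u_{n+1}+K_n(\tau u_{n+1}+g_n)+r_n$. Nonexpansivity and Lemma \ref{std}(iii) therefore give
$$(1-\theta)X_n+\theta(1-\theta)\|u_{n+1}-u_n\|^2+2\langle u_{n+1},K_n(\tau u_{n+1}+g_n)+r_n\rangle\leq0 .$$
Combining these two inequalities with (\ref{K}), we obtain
\begin{multline}\label{energy}
\Big(1-\theta+\frac{a\gamma\alpha}n\Big)X_n+\theta(1-\theta)\|u_{n+1}-u_n\|^2+\frac{2a\tau}n\|u_{n+1}\|^2+\frac cn\|g_n\|^2\\
\leq-2\langle u_{n+1},r_n\rangle+\frac C{n^2}\big(\|u_n\|^2+\|u_{n+1}\|^2\big).
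\end{multline}

\medskip
\noindent{\it Step 3: the case $\nu<1$, $\theta>0$.} Let $N\geq1$ and $1\leq j\leq l=\lfloor\sqrt N\rfloor$. For $N\leq n\leq2N$, (\ref{lag}) and (\ref{K}) give
$$\|u_n\|\leq C(j/N)^\nu\leq CN^{-\nu/2},\qquad\|r_n\|\leq CN^{-3/2}.$$
We sum (\ref{energy}) over $N\leq n<2N$. The terms $(1-\theta)X_n$ telescope, $|X_n|/n\leq CN^{-1-\nu}$, and $u_{n+1}-u_n=d_{n+j}-d_n$. Hence
$$\sum_{N\leq n<2N}\|d_{n+j}-d_n\|^2\leq CN^{-\nu}.$$
From the identity
$$d_n=\frac{x_{n+l}-x_n}{l}-\frac1l\sum_{j=0}^{l-1}(d_{n+j}-d_n)$$
we conclude that $\sum_{N\leq n<2N}\|d_n\|^2\leq CN^{-\nu}$. So $\|d_k\|\leq CN^{-(1+\nu)/2}$ for some $k\in[N,2N)$. By (\ref{rec}), $\|d_n\|\leq\|d_k\|+C/N$ for all $n\geq k$. The choice $N=\lfloor n/2\rfloor$ settles this case.

\medskip
\noindent{\it Step 4: the case $\nu=1$.} Now $a\tau=1-\theta$. We write $\varepsilon_n$ for any scalar or vector of size $O(n^{-2}\log^2(n+1))$. Such terms have bounded sums.

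Take $j=1$, so that $u_n=d_n$. By (\ref{K}) and (\ref{crude}),
$$n^2r_n=-aFx_{n+1}+O(n^{-1}\log(n+1)).$$
We divide (\ref{energy}) by its first coefficient, which is $a\tau+O(1/n)$, and multiply by $n^2$. Using (\ref{crude}), we get
$$(n+1)^2\|d_{n+1}\|^2-n^2\|d_n\|^2+cn\|g_n\|^2\leq\frac2\tau\langle Fx_{n+1},d_{n+1}\rangle+\varepsilon_n .$$
Summation gives
\begin{equation}\label{work}
N^2\|d_N\|^2+c\sum_{n<N}n\|g_n\|^2\leq C+\frac2\tau\sum_{n<N}\langle Fx_n,d_n\rangle .
\end{equation}
If $\gamma Q$ has a potential, then $F=\nabla\Psi$ with $\Psi$ convex. The last sum is then at most $\Psi(x_N)-\Psi(x_1)\leq C$, which proves the last assertion of the theorem.

In general, let $y_n,v_n,E_N$ be as in Lemma \ref{path}, and put $e_n=x_n-y_n$. By (\ref{solved}),
$$(I-S)m_n=-a\Big(\tau d_n+\frac1nFx_n\Big)+\varepsilon_n .$$
Monotonicity of $I-S$ at the points $m_n$ and $y_n$ gives
$$\Big\langle\tau d_n+\frac1n(Fx_n-Fy_n),\ e_n+\theta d_n\Big\rangle\leq\varepsilon_n,$$
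so $\langle d_n,e_n\rangle\leq-\|e_n\|^2/n+\varepsilon_n$. Since $e_{n+1}-e_n=d_n-v_n$, it follows that
$$\|e_{n+1}\|^2-\|e_n\|^2\leq-\frac1n\|e_n\|^2+n\|v_n\|^2+\varepsilon_n .$$
Therefore
\begin{equation}\label{track}
\sum_{n\leq N}\frac{\|e_n\|^2}n\leq C(1+E_N).
\end{equation}

Finally, we estimate the last sum in (\ref{work}). The vectors $Z_n=f_n-\tau x_{n+1}+\tau y_n$ are bounded and satisfy
$$Z_{n+1}-Z_n=g_n+\tau v_n,\qquad Fx_n=\tau e_n+Z_n+O(\|d_n\|).$$
Splitting $d_n=v_n+(e_{n+1}-e_n)$, we obtain
\begin{align*}
\langle Fx_n,d_n\rangle\leq{}&\langle Fy_n,v_n\rangle+C\|e_n\|\|v_n\|+\frac\tau2\big(\|e_{n+1}\|^2-\|e_n\|^2\big)\\
&+\langle Z_{n+1},e_{n+1}\rangle-\langle Z_n,e_n\rangle-\langle g_n+\tau v_n,e_{n+1}\rangle+\varepsilon_n .
\end{align*}
By Lemma \ref{path}, (\ref{track}) and the Cauchy--Schwarz inequality,
$$\sum_{n<N}\langle Fx_n,d_n\rangle\leq C(1+E_N)+C(1+E_N)^{1/2}\Big(\sum_{n<N}n\|g_n\|^2\Big)^{1/2}.$$
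We insert this into (\ref{work}) and absorb the sum of $n\|g_n\|^2$ into the left side by Young's inequality. The result is
$$N^2\|d_N\|^2\leq C(1+E_N)\leq C(\log N)^{2\phi/\pi},$$
and (\ref{res}) finishes the proof.
\end{proof}

\begin{theorem}\label{T2}
Assume {\rm(\ref{data})}. For every sufficiently large $N$ there is a problem with $B=\bar\gamma I$, $Q$ affine and $D\leq1$ such that
$$\|x_N-Sx_N\|\geq c\rho_N .$$
\end{theorem}

\begin{proof}
If $\nu>1$, take $H=\mathbb R$, $S=0$, $\gamma Q\equiv\tau$ and $x_1=0$. The residual is $\tau\alpha_{N-1}$.

If $\nu<1$ and $\theta=0$, take $H=\mathbb R$, $S=-I$, $Q=-\alpha I$ and $x_1=1$. Then $x_{n+1}=-q_nx_n$, and the residual is $2/P_N$.

\medskip
\noindent{\it The case $\nu<1$, $\theta>0$.} Let $H=\mathbb C$, $\delta=N^{-1/2}$ and $\zeta=e^{i(1-\theta)\delta}$. Take $Sx=\zeta x$, $\gamma Q(x)=\gamma\alpha x+\tau$ and $x_1=0$. The number $\omega=(1-\theta)\zeta/(1-\theta\zeta)$ satisfies $|\omega|\leq1$ and $\log\omega=i\delta+O(\delta^2)$, so $|\omega|^N\geq c$. Solving (\ref{rule}) for $x_{n+1}$, we get
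\begin{align*}
x_{n+1}&=\frac{\big(\alpha_n\gamma\alpha+(1-\theta)(1-\alpha_n\bar\gamma)\zeta\big)x_n+\alpha_n\tau}{1-\theta(1-\alpha_n\bar\gamma)\zeta}\\
&=\omega q_n\big(1+O(\delta/n)\big)x_n+(1-q_n)\big(1+O(\delta)\big).
\end{align*}
Indeed, the coefficient of $x_n$ divided by $\omega q_n$ is a smooth function of $(\alpha_n,\delta)$ which equals $1$ when either variable vanishes. Hence
$$x_N=\frac{\omega^{N-1}}{P_N}\sum_{k<N}\omega^{-k}p_k+O(\delta\log N),\qquad p_k=P_{k+1}-P_k\sim c_0\nu k^{\nu-1}.$$
The sequence $p_k$ decreases, because $p_{k+1}/p_k=(k+b')/(k+b'+1-\nu)$. The partial sums of $\omega^{-k}$ up to $N$ are $O(1/\delta)$. For fixed $M\geq1$, convergence of Riemann sums as $N\to\infty$ and Abel summation give, respectively,
$$\delta^\nu\sum_{k\leq M/\delta}\omega^{-k}p_k\to c_0\nu\int_0^Me^{-iu}u^{\nu-1}du,\qquad
\delta^\nu\Big|\sum_{M/\delta<k<N}\omega^{-k}p_k\Big|\leq CM^{\nu-1}.$$
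As $M\to\infty$ the integral tends to $\Gamma(\nu)e^{-i\pi\nu/2}\neq0$. So for large $N$,
$$|x_N|\geq c(N\delta)^{-\nu}-C\delta\log N\geq cN^{-\nu/2}.$$
The residual is $|1-\zeta||x_N|\geq cN^{-(1+\nu)/2}$.

\medskip
\noindent{\it The case $\nu=1$.} We prescribe $Q$ and the points $x_1,\dots,x_{N+1}$, and construct $S$ afterwards. Define $d_n,m_n,f_n,K_n$ as before, and put $s_n=x_{n+1}+K_nf_n$ and $A_n=m_n-s_n$. By (\ref{solved}) we need $Sm_n=s_n$ for $n\leq N$. By Lemma \ref{std}(iv), such a nonexpansive $S$ exists provided
$$\Sigma:=\|m_n-m_k\|^2-\|s_n-s_k\|^2=2\langle A_n-A_k,m_n-m_k\rangle-\|A_n-A_k\|^2$$
is nonnegative for all $1\leq k<n\leq N$. For such a pair we write
$$h=\log(n/k),\qquad\ell=\min\{h,1\},\qquad T=\log N,\qquad R=T^{\beta/2}.$$

We take $H=H_1\oplus H_2\oplus H_3$ with $Q$ acting componentwise, so that $\Sigma=\Sigma_1+\Sigma_2+\Sigma_3$. The first component moves slowly and contributes a positive amount to $\Sigma$. The second uses this amount to build up a fast oscillation. The third compensates for discretization errors.

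The first two components will be samples of smooth curves $x(t)$, $t\geq1$, in complex spaces on which $F$ is multiplication by a scalar $\tau\lambda$. With $d(t)=x(t+1)-x(t)$, the vectors $m_n$ and $A_n$ are then the values at $t=n$ of
\begin{equation}\label{curve}
m=x+\theta d,\qquad A=-(1-\theta)\Big(d+\frac{\lambda x}t+\kappa_1d+\kappa_2\lambda x\Big),
\end{equation}
where
$$\kappa_1(t)=\frac{\bar\gamma}{\tau(t+b-a\bar\gamma)},\qquad\kappa_2(t)=\frac1{t+b-a\bar\gamma}-\frac1t .$$
We write $f\preceq G$ if $\|f(t)\|+t\|f'(t)\|\leq CG(t)$ on $[1,N]$. This relation respects sums and products, and $\kappa_1\preceq t^{-1}$, $\kappa_2\preceq t^{-2}$. For constants $M>0$ and $j\geq0$,
\begin{equation}\label{diff}
f\preceq Mt^{-j}\quad\Longrightarrow\quad\|f(n)-f(k)\|\leq CM\ell k^{-j}.
\end{equation}

\medskip
\noindent{\it First component.} Let $\xi_0=\phi/(2T)$. Let $\mu$ be the measure with density $\xi^{-1-\beta}e^{-\xi}$ on $(\xi_0,\infty)$, together with an atom at $\xi_0$ of mass
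$$\frac{\xi_0^{-\beta}}{(1-\beta)\sin(\phi/2)} .$$
Its total mass is at most $CR^2$, and $\int\xi^jd\mu\leq C$ for $1\leq j\leq6$. On the complex space $H_1=L^2(\mu)$ let $Q$ be multiplication by $-i\alpha e^{i\phi}$. Since $\gamma\alpha=\bar\gamma\sin\phi$,
$$\tau\lambda=\bar\gamma(1+ie^{i\phi}\sin\phi)=\bar\gamma e^{i\phi}\cos\phi .$$
Let $x(t)$ be the function $\xi\mapsto t^{i\epsilon\xi}$, where $\epsilon\in(0,1]$ will be chosen below.

We have $\|x\|\leq CR$ and $\|x^{(j)}\|\leq Ct^{-j}$ for $j=1,2,3$. With $A^0=-x'-\lambda x/t$, it follows from (\ref{curve}) that
$$x\preceq R,\qquad m-x\preceq t^{-1},\qquad A^0\preceq Rt^{-1},\qquad A-(1-\theta)A^0\preceq Rt^{-2}.$$
By (\ref{diff}),
$$\Sigma_1=2(1-\theta)\langle A^0(n)-A^0(k),x(n)-x(k)\rangle+O(R^2\ell^2k^{-2}).$$
Since $A^0(t)=-t^{-1}(\lambda+i\epsilon\xi)t^{i\epsilon\xi}$, this inner product equals $k^{-1}\big(W(h)+e^{-h}W(-h)\big)$, where
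\begin{gather*}
W(h)={\rm Re}\int(\lambda+i\epsilon\xi)(e^{-i\epsilon\xi h}-1)d\mu=|\lambda|W_0(\epsilon h)+\epsilon\int\xi\sin(\epsilon\xi h)d\mu,\\
W_0(u)=\int\big(\cos(\phi-\xi u)-\cos\phi\big)d\mu .
\end{gather*}
Let $0\leq u\leq T$. Then $\sin(\phi-\xi_0u)\geq\sin(\phi/2)$, so the atom contributes at least $\int_0^{\xi_0}\xi^{-\beta}d\xi$ to $W_0'(u)=\int\xi\sin(\phi-\xi u)d\mu$. Hence
\begin{align*}
W_0'(u)&\geq\int_0^\infty\xi^{-\beta}e^{-\xi}\sin(\phi-\xi u)d\xi\\
&=\Gamma(1-\beta)(1+u^2)^{(\beta-1)/2}\sin\Big(\phi-\frac{2\phi}\pi\arctan u\Big)>0 .
\end{align*}
Thus $W_0(u)\geq c\min\{u,1\}$ on $[0,T]$. On the other hand, $|\int\xi\sin(\xi u)d\mu|\leq C\min\{u,1\}$. As $h\leq T$, we get $W(h)\geq c\epsilon\ell$ for small $\epsilon$. Moreover,
$$W(h)+W(-h)=2\,{\rm Re}\,\lambda\int(\cos(\epsilon\xi h)-1)d\mu\geq-C\epsilon^2h^2 .$$
Using $1-e^{-h}\geq\ell/2$ and $h^2e^{-h}\leq\ell^2$, we obtain
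$$W(h)+e^{-h}W(-h)=(1-e^{-h})W(h)+e^{-h}\big(W(h)+W(-h)\big)\geq(c\epsilon-C\epsilon^2)\ell^2,$$
with $c,C$ independent of $\epsilon$ and $N$. We fix $\epsilon$ small and conclude that
\begin{equation}\label{S1}
\Sigma_1\geq c\,\frac{\ell^2}k-C\,\frac{R^2\ell^2}{k^2}.
\end{equation}

\medskip
\noindent{\it Second component.} On $H_2=\mathbb C$ let $Q=\alpha I$, so that $\lambda=1$. Fix a smooth function $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,3/4]$ and to $1$ on $[1,\infty)$. Put
$$\delta=N^{-2/3},\qquad r(t)=\frac{\sqrt T}{\delta t}\,\chi\Big(\frac{\log t}T\Big),\qquad x(t)=\eta\,r(t)e^{i\delta t},$$
where $\eta\in(0,1]$ will be chosen below. Since $\Sigma_2$ is proportional to $\eta^2$, we compute with $\eta=1$.

All the curves involved vanish for $t\leq N^{3/4}-1$. For the remaining $t$ and large $N$ we have $\delta t\geq T$ and $\delta T\leq1$. Differentiation gives $|r^{(j)}|\leq C\sqrt T/(\delta t^{j+1})$ for $0\leq j\leq3$. With $r_1(t)=r(t+1)-r(t)$, we therefore have
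$$r_1\preceq\frac{\sqrt T}{\delta t^2},\qquad r_1-r'\preceq\frac{\sqrt T}{\delta t^3},\qquad e^{-i\delta t}d=(e^{i\delta}-1)r+e^{i\delta}r_1\preceq\frac{\sqrt T}t .$$
The main terms of $r'$ and $r/t$ cancel:
$$r'+\frac rt=\frac{\chi'(T^{-1}\log t)}{\sqrt T\,\delta t^2}\preceq\frac1{\sqrt T\,\delta t^2}.$$
Let $\sigma=(e^{i\delta}-1)/(1+\theta(e^{i\delta}-1))=i\delta+O(\delta^2)$. Then $d-\sigma m=(1-\theta\sigma)e^{i\delta}r_1e^{i\delta t}$. So (\ref{curve}) reads $A=-(1-\theta)(\sigma m+U)$, where
$$e^{-i\delta t}U=(1-\theta\sigma)e^{i\delta}r_1+\frac rt+\kappa_1e^{-i\delta t}d+\kappa_2r
\preceq\frac1{\delta t^2}\Big(\frac1{\sqrt T}+\sqrt T\delta+\frac{\sqrt T}t\Big).$$
The bracket is $O(T^{-1/2})$. Also $e^{-i\delta t}m\preceq\sqrt T/(\delta t)$. Multiplication by $e^{i\delta t}$ costs a factor $\delta t$ in the relation $\preceq$, so
$$U\preceq\frac1{\sqrt T\,t},\qquad m\preceq\sqrt T .$$
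Both ${\rm Re}\,\sigma$ and $|\sigma|^2$ are $O(\delta^2)$. Hence (\ref{diff}) gives $|\Sigma_2|\leq C(\delta^2T+1/k)\ell^2$. For large $N$ we have $\delta^2T\leq1/N\leq1/k$. Restoring $\eta$, we arrive at
\begin{equation}\label{S2}
\Sigma_2\geq-C\eta^2\frac{\ell^2}k .
\end{equation}
In this component $|x(t)|\leq1$, and
\begin{equation}\label{big}
|d(N)|\geq\eta\big(|e^{i\delta}-1|\,r(N)-|r_1(N)|\big)\geq c\eta\frac{\sqrt T}N .
\end{equation}

\medskip
\noindent{\it Third component.} On $H_3=\mathbb R$ let $\gamma Q\equiv MR$ and $x_n=MR\alpha_{n-1}$, where $M>0$ and $\alpha_0=a/b$. These points satisfy (\ref{rule}) with $S=0$, so $s_n=0$. Also $m_k-m_n\geq MR(\alpha_k-\alpha_n)\geq cMR\ell/k$. Thus
\begin{equation}\label{S3}
\Sigma_3\geq cM^2\frac{R^2\ell^2}{k^2}.
\end{equation}

\medskip
By (\ref{S1}), (\ref{S2}) and (\ref{S3}) we can fix $\eta$ small and $M$ large, independently of $N$, so that $\Sigma\geq0$ for all pairs. The vectors $x_n$, $s_n$ and $Q(0)$ have norm at most $CR$. We extend $m_n\mapsto s_n$ to a nonexpansive mapping of $H$, and compose it with the projection onto a ball about $0$ of radius $CR$ containing all $s_n$. The resulting mapping $S$ still satisfies $Sm_n=s_n$. By Lemma \ref{std}(v) it has a fixed point in this ball, so $D\leq CR$.

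By uniqueness, (\ref{rule}) produces the prescribed points $x_1,\dots,x_{N+1}$. We normalize the problem by translating and dividing by $CR$. Then (\ref{res}) and (\ref{big}) give, for large $N$,
$$\|x_N-Sx_N\|\geq\frac{c\sqrt T}{RN}-\frac CN\geq c\,\frac{(\log N)^{\phi/\pi}}N,$$
because $\sqrt T/R=T^{(1-\beta)/2}=T^{\phi/\pi}\to\infty$.
\end{proof}

The examples of Theorem \ref{T2} may depend on $N$. They can be merged into one.

\begin{corollary}\label{C1}
Let $t_n>0$ and $t_n\to0$. Then there is a single problem for which
$$\limsup_{n\to\infty}\frac{\|x_n-Sx_n\|}{t_n\rho_n}=\infty .$$
In particular, the residual is of order at most $1/n$ for every problem if and only if $a(\bar\gamma-\gamma\alpha)>1-\theta$.
\end{corollary}

\begin{proof}
Choose large $N_1<N_2<\cdots$ with $t_{N_j}\leq4^{-j}$. Take the problem of Theorem \ref{T2} for $N_j$, translated so that $p=0$ and scaled by $2^{-j}$. The orthogonal sum of these problems is a problem, and (\ref{rule}) acts on it componentwise. At $n=N_j$ the quotient is at least $c2^j$. The last statement follows from Theorem \ref{T1}, since $n\rho_n\to\infty$ when $\nu\leq1$.
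\end{proof}

For $\theta=1/2$ and $\theta=0$, the two theorems give the comparison asked for in the introduction.

\begin{corollary}\label{C2}
Let $s=a(\bar\gamma-\gamma\alpha)$. The supremum of $\|x_n-Sx_n\|$ over all problems with $D\leq1$ has the following exact order as $n\to\infty$.
$$\begin{array}{c|c|c}
&\text{midpoint rule }(\theta=1/2)&\text{Marino--Xu scheme }(\theta=0)\\\hline
0<s<1/2&n^{-1/2-s}&n^{-s}\\
s=1/2&n^{-1}(\log n)^{\phi/\pi}&n^{-1/2}\\
1/2<s<1&n^{-1}&n^{-s}\\
s=1&n^{-1}&n^{-1}(\log n)^{\phi/\pi}\\
s>1&n^{-1}&n^{-1}
\end{array}$$
\end{corollary}

With $\gamma=\bar\gamma=\Lambda=1$ we obtain the critical rates for the schemes of Moudafi \cite{Moudafi} and of Xu {\it et al.} \cite{Xu1}.

\begin{corollary}\label{C3}
Consider {\rm(\ref{mou})} with $a=1/(1-\alpha)$, or its midpoint version with $a=1/(2-2\alpha)$, and let $b\geq a$. In both cases the worst-case residual has exact order $n^{-1}(\log n)^{(\arcsin\alpha)/\pi}$. If $Q$ has a potential, the residual is at most $CD/n$.
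\end{corollary}

\begin{remark}
{\rm The midpoint adds exactly $1/2$ to the exponent of the explicit scheme until the exponent reaches $1$. This comparison counts steps of (\ref{rule}), not evaluations of $S$, since each implicit step requires solving a contractive equation. The power of the logarithm always lies in $(0,1/2)$; for $\alpha=1/2$ in Corollary \ref{C3} it is $1/6$. It tends to $0$ as $\alpha\to0$, in agreement with \cite{Lieder}.}
\end{remark}

\section{Applications}

Theorem \ref{T1} supplies rates for the three applications considered in \cite{Rizvi}. Below, $\{x_n\}$ is given by (\ref{rule}), with $B$, $Q$ and $\alpha_n$ as in that theorem.

\subsection{Variational inequalities}

Let $K\subset H$ be nonempty, closed and convex, and let $G:H\to H$ satisfy $\langle Gx-Gy,x-y\rangle\geq\mu\|Gx-Gy\|^2$ for some $\mu>0$. For $0<\lambda\leq2\mu$ the mapping $S=P_K(I-\lambda G)$ is nonexpansive. Its fixed points are the points $p\in K$ with $\langle Gp,x-p\rangle\geq0$ for all $x\in K$. If such a point exists, then
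$$\|x_n-P_K(x_n-\lambda Gx_n)\|\leq CD\rho_n .$$
For $\lambda=2\mu$ this order is attained, because every nonexpansive $S$ has the above form with $K=H$ and $G=(I-S)/\lambda$.

\subsection{Fredholm integral equations}

Let $g\in L^2[0,1]$, and let $\Phi:[0,1]^2\times\mathbb R\to\mathbb R$ be continuous and $1$-Lipschitz in its last variable. By the Cauchy--Schwarz inequality,
$$(Sx)(t)=g(t)+\int_0^1\Phi(t,s,x(s))ds$$
is nonexpansive on $L^2[0,1]$. If the equation $x=Sx$ is solvable, then $x_n$ satisfies it up to an error of $L^2$-norm at most $CD\rho_n$.

\subsection{Periodic solutions of evolution equations}

Consider an equation $u'+A(t)u=f(t,u)$ with $\omega$-periodic coefficients. Suppose, as in the setting of Browder \cite{Browder}, that its period map $S:u(0)\mapsto u(\omega)$ is nonexpansive on $H$ and has a fixed point. Then the solution $u_n$ with $u_n(0)=x_n$ satisfies
$$\|u_n(\omega)-u_n(0)\|\leq CD\rho_n .$$

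\vspace{.4cm}
\noindent{\bf Conclusion:} Theorems \ref{T1} and \ref{T2} give the exact worst-case order of the residual for the general viscosity implicit midpoint rule, its weighted versions and the explicit scheme of Marino and Xu, with $\alpha_n=a/(n+b)$ and any $a>0$. The midpoint halves the threshold for the rate $1/n$ and gains a factor $n^{-1/2}$ below it. At the threshold, the lack of a potential costs a factor $(\log n)^{\arcsin(\gamma\alpha/\bar\gamma)/\pi}$ in the worst case. The optimal constants are not determined here.

\begin{thebibliography}{99}

\bibitem{Alghamdi} M.A. Alghamdi, M.A. Alghamdi, N. Shahzad and H.K. Xu, The implicit midpoint rule for nonexpansive mappings, Fixed Point Theory Appl. 2014:96.

\bibitem{Bauschke} H.H. Bauschke and P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.

\bibitem{Browder} F.E. Browder, Existence of periodic solutions for nonlinear equations of evolution, Proc. Natl. Acad. Sci. USA 53 (1965), 1100--1103.

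\bibitem{Browder1} F.E. Browder, Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces, Arch. Rational Mech. Anal. 24 (1967), 82--90.

\bibitem{Chen} Z. Chen, A unifying view of anchoring via operator-side Tikhonov regularization, arXiv:2605.30905.

\bibitem{Cheval} H. Cheval and L. Leu\c{s}tean, Linear rates of asymptotic regularity for Halpern-type iterations, arXiv:2303.05406.

\bibitem{Feischl} M. Feischl, Inf-sup stability implies quasi-orthogonality, Math. Comp. 91 (2022), 2059--2094.

\bibitem{FN} M. Feischl and D. Niederkofler, Quasi-orthogonality is a geometric property, arXiv:2611.25919.

\bibitem{Firmino} P. Firmino and L. Leu\c{s}tean, Quantitative asymptotic regularity of the VAM iteration with error terms for $m$-accretive operators in Banach spaces, Z. Anal. Anwend. 44 (2025), 501--519.

\bibitem{Gantumur} T. Gantumur, Projection geometry and relaxed quasi-orthogonality for inf-sup stable Galerkin methods, arXiv:2609.16265.

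\bibitem{Genel} A. Genel and J. Lindenstrauss, An example concerning fixed points, Israel J. Math. 22 (1975), 81--86.

\bibitem{Goebel} K. Goebel and W.A. Kirk, Topics in Metric Fixed Point Theory, Cambridge University Press, 1990.

\bibitem{Halpern} B. Halpern, Fixed points of nonexpanding maps, Bull. Amer. Math. Soc. 73 (1967), 957--961.

\bibitem{He} J. He and Q.L. Dong, Convergence rate of the Halpern iterations with possibly distinct anchor and initial guess, arXiv:2606.05630.

\bibitem{Ke} Y. Ke and C. Ma, The generalized viscosity implicit rules of nonexpansive mappings in Hilbert spaces, Fixed Point Theory Appl. 2015:190.

\bibitem{Lieder} F. Lieder, On the convergence rate of the Halpern-iteration, Optim. Lett. 15 (2021), 405--418.

\bibitem{Marino} G. Marino and H.K. Xu, A general iterative method for nonexpansive mappings in Hilbert spaces, J. Math. Anal. Appl. 318 (2006), 43--52.

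\bibitem{Moudafi} A. Moudafi, Viscosity approximation methods for fixed-points problems, J. Math. Anal. Appl. 241 (2000), 46--55.

\bibitem{Park} J. Park and E.K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, Proc. 39th International Conference on Machine Learning, 2022.

\bibitem{Rizvi} S.H. Rizvi, General viscosity implicit midpoint rule for nonexpansive mapping, arXiv:1609.06016.

\bibitem{Sabach} S. Sabach and S. Shtern, A first order method for solving convex bilevel optimization problems, SIAM J. Optim. 27 (2017), 640--660.

\bibitem{Shehu} Y. Shehu, Adaptivity, anchoring, and the exact oracle complexity of stochastic fixed-point iterations, arXiv:2610.00295.

\bibitem{Xu1} H.K. Xu, M.A. Alghamdi and N. Shahzad, The viscosity technique for the implicit midpoint rule of nonexpansive mappings in Hilbert spaces, Fixed Point Theory Appl. 2015:41.

\bibitem{Zames} G. Zames and P.L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, SIAM J. Control 6 (1968), 89--108.

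\end{thebibliography}

\end{document}
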